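# The Price of Averaging in Non-Zero-Sum Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the iterates of a stochastic gradient or extragradient method solves convex-concave zero-sum games at the optimal rate. Gidel et al. (2019) obtain the same rates for non-zero-sum monotone games, but for a merit function that is not the gain a player can obtain by deviating. We determine the worst-case value of that gain up to absolute constants. With two players it is of order $\log T/T$ for exact gradients and $\log T/\sqrt T$ for noisy ones. Summed over many players, it deteriorates to $T^{-1/2}$ and $T^{-1/4}$. The lower bounds hold for adaptive step-sizes in the usual range and for any post-processing of the trajectory. We then give a *nested averaging* scheme that removes the logarithm. Hence approximate Nash equilibria of monotone games can be computed at the zero-sum rate, although plain averaging cannot do so.

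## 1 Introduction

Several GAN objectives, such as the non-saturating loss and the gradient penalty, define games that are not zero-sum. This led Gidel et al. (2019) to study them as variational inequality problems (VIPs), and to analyze three averaged stochastic methods under a monotonicity assumption.

The error in their §4 is defined by cases. For a zero-sum game it is the total amount that the players can gain by deviating. For any other game it is the Minty merit function of the VIP. We ask whether their rates survive when the first definition is used for all monotone games.

**Contributions.** They do not, and we find the exact loss.

- A Minty error $\varepsilon$ limits each player's gain to $O(\varepsilon\log(1/\varepsilon))$ (Thm. 1). The usual argument through the stationarity gap gives only $O(\sqrt\varepsilon)$.
- The resulting rates are tight for every number of players (Thm. 2). No averaging scheme or other output rule improves them.
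- Nested averaging attains the zero-sum rate for every player at once (Thm. 3). To our knowledge, all earlier bounds for this problem under a bounded-variance oracle lose at least a logarithm (§6).

The table gives the worst-case orders for $N$ players and $O(T)$ oracle calls, with all other parameters fixed. The bounds for averaging are two-sided.

| Setting | Averaging, zero-sum | Averaging, largest gain | Averaging, sum of gains | Nested averaging, largest gain |
|---|---|---|---|---|
| smooth, exact | $\frac1T$ | $\frac{\log T}{T}$ | $\frac NT\log\big(1+\frac{\sqrt T}{N}\big)$ | $\frac1T$ |
| smooth, noisy | $\frac1{\sqrt T}$ | $\frac{\log T}{\sqrt T}$ | $\frac N{\sqrt T}\log\big(1+\frac{T^{1/4}}{N}\big)$ | $\frac1{\sqrt T}$ |
| bounded | $\frac1{\sqrt T}$ | $\frac{\log T}{\sqrt T}$ | $\frac N{\sqrt T}\log\big(1+\frac{\sqrt T}{N}\big)$ | $\frac1{\sqrt T}$ |

**Outline.** §2 fixes the setting. §3 gives the upper bound for averaging and §4 the matching lower bound. §5 introduces nested averaging, and §6 compares our results with earlier work. Proofs are in the appendices.

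## 2 Monotone games and merit functions

### 2.1 Games and oracles

There are $N\ge2$ players. Player $i$ chooses $\omega_i$ in a compact convex set $\Omega_i$ and pays $\mathcal L_i(\omega)$, which is differentiable in $\omega_i$. The product $\Omega=\prod_i\Omega_i$ has Euclidean diameter at most $R$. The operator $F=(\nabla_{\omega_i}\mathcal L_i)_{i\le N}$ is continuous and *monotone*:
$$\langle F(\omega)-F(v),\omega-v\rangle\ge0\qquad\forall\,\omega,v\in\Omega .$$
We observe unbiased estimates $F(\omega,\xi)$ in one of two settings, each with two associated quantities.

**Smooth setting.** $F$ is $L$-Lipschitz and $\mathbb E\|F(\omega,\xi)-F(\omega)\|^2\le\sigma^2$. We set
$$\varepsilon_T=\frac{LR^2}{T}+\frac{\sigma R}{\sqrt T},\qquad G_T=\sqrt{LR^2\varepsilon_T}.$$

**Bounded setting.** $\mathbb E\|F(\omega,\xi)\|^2\le M^2$. We set $\varepsilon_T=MR/\sqrt T$ and $G_T=MR$.

### 2.2 Merit functions

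The *gain* of player $i$ is
$$\delta_i(\omega)=\mathcal L_i(\omega)-\min_{v_i\in\Omega_i}\mathcal L_i(v_i,\omega_{-i}).$$
Let $\operatorname{Nash}_n(\omega)$ be the sum of the $n$ largest gains. Then $\omega$ is an $\varepsilon$-Nash equilibrium exactly when $\operatorname{Nash}_1(\omega)\le\varepsilon$. The total $\operatorname{Nash}_N$ is the Nikaidô–Isoda error, which equals the duality gap in a two-player zero-sum game.

The *Minty error* and the *stationarity gap* are
$$\operatorname{Err}(\omega)=\max_{v\in\Omega}\langle F(v),\omega-v\rangle,\qquad \operatorname{Gap}(\omega)=\max_{v\in\Omega}\langle F(\omega),\omega-v\rangle .$$

### 2.3 Averaged methods

The methods of Gidel et al. (2019) perform, for $0\le t<T$,
$$\omega_t'=P_\Omega[\omega_t-\eta_t\tilde d_t],\qquad d_t=F(\omega_t',\xi_t),\qquad \omega_{t+1}=P_\Omega[\omega_t-\eta_td_t], \tag{1}$$
and return an average of the $\omega'_t$. They differ in $\tilde d_t$:

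- **AvgSGD** uses $\tilde d_t=0$.
- **AvgExtraSGD** uses $\tilde d_t=F(\omega_t,\tilde\xi_t)$ with an independent sample. Its variant **ReExtraSGD** takes $\tilde\xi_t=\xi_t$.
- **AvgPastExtraSGD** uses $\tilde d_t=d_{t-1}$. We initialize it with $d_{-1}=F(\omega_0,\xi_{-1})$.

In the smooth setting, *base method* means AvgExtraSGD or AvgPastExtraSGD with $\eta_t=\frac14\min\{\frac1L,\frac R{\sigma\sqrt T}\}$. In the bounded setting it means AvgSGD with $\eta_t=\frac R{M\sqrt T}$.

Following Nemirovski et al. (2010), we regard a finitely supported distribution $\pi$ on $\Omega$ as a *certificate* for its mean $c$. It defines the affine function
$$\Phi^F_\pi(v)=\mathbb E_{\omega\sim\pi}\langle F(\omega),\omega-v\rangle .$$
By monotonicity,
$$\Phi^F_\pi(v)\ge\langle F(v),c-v\rangle\ \text{ on }\Omega,\quad\text{so}\quad \Phi^F_\pi(c)\ge0\quad\text{and}\quad \operatorname{Err}(c)\le\max_\Omega\Phi^F_\pi . \tag{2}$$
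We need the known convergence rates in the following form. The standard proof is recalled in §A.

**Lemma 1.** *Let $\pi$ be the empirical distribution of the points $\omega'_0,\dots,\omega'_{T-1}$ of a base method. Then $\mathbb E\max_\Omega\Phi^F_\pi\le5\varepsilon_T$. This does not require $F$ to come from a game.*

## 3 From the VIP error to the Nash error

For $\omega,v\in\Omega$, define the slope
$$h_{\omega,v}(s)=\langle F(\omega+s(v-\omega)),\omega-v\rangle,\qquad s\in[0,1].$$
If $v$ differs from $\omega$ only in block $i$, then
$$\mathcal L_i(\omega)-\mathcal L_i(v)=\int_0^1h_{\omega,v}(s)\,ds. \tag{3}$$
A Minty error $\varepsilon$ bounds the integrand by $\varepsilon/s$. Each dyadic range of $s$ can therefore contribute about $\varepsilon$, until the bound $h_{\omega,v}\le\operatorname{Gap}(\omega)$ takes over. This leads to the function
$$\Psi_n(\varepsilon,G)=n\varepsilon\log\Big(1+\frac G{n\varepsilon}\Big),\qquad \Psi_n(0,G)=0 .$$
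It is nondecreasing in all its arguments and at most $G$. In $(\varepsilon,G)$ it is jointly concave and homogeneous of degree one.

**Theorem 1.** *In every monotone game, for all $\omega\in\Omega$ and $1\le n\le N$,*
$$\operatorname{Nash}_n(\omega)\le2\,\Psi_n\big(\operatorname{Err}(\omega),\operatorname{Gap}(\omega)\big).$$
*Consequently, if $\varepsilon_T\le G_T$, the uniform average $\bar\omega_T$ returned by a base method satisfies*
$$\mathbb E\operatorname{Nash}_n(\bar\omega_T)\le30\,\Psi_n(\varepsilon_T,G_T).$$

The proof is in §B. The condition $\varepsilon_T\le G_T$ always holds in the bounded setting, and holds for large $T$ in the smooth setting.

Thm. 1 uses only the Minty error of $\bar\omega_T$, so one might suspect that the logarithm is an artifact. In zero-sum games it is, because Jensen's inequality bounds the gains at an average directly. We now show that it is real in general.

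## 4 Lower bound

### 4.1 A game with a hidden barrier

The idea is to make the iterates circle around a region that they never enter. Inside that region, some players face a cost $-\log(1+u)$ in an aggregate variable $u$. Along the trajectory this cost is switched off. A point outside the region is exploitable because of the rotation, and a point well inside it is exploitable because of the logarithm.

Fix $1\le k\le N-1$, parameters $0<\mu\le\nu$ and a sign $\tau\in\{\pm1\}$. The variables are $\theta\in[-k^{-1/2},k^{-1/2}]^k$ and two points $x,y$ of the unit ball of $\mathbb C^{D+1}$, viewed as a real Euclidean space. Thus $\Omega$ has diameter $\sqrt{12}$.

Player 1 controls $(\theta_1,x)$, player $i$ controls $\theta_i$ for $2\le i\le k$, and player $N$ controls $y$. Any remaining player has a single strategy. With $u_\pm=\max\{\pm u,0\}$, put
$$u=\frac{\tau\nu}{\mu\sqrt k}\sum_{i=1}^k\theta_i,\qquad b(y)=\big(\tfrac12-\|y\|\big)_+,\qquad w(u,y)=\frac{\min\{1,\,b(y)^2+u_-\}}{1+u_+},$$
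and $U(\theta,y)=-\mu\int_0^uw(p,y)\,dp$. For $u\ge0$ this is $-\mu\,b(y)^2\log(1+u)$. The costs are
$$\mathcal L_1=U+\tfrac\mu2\|x\|^2+\nu\langle x,y\rangle,\qquad \mathcal L_i=U\ \ (2\le i\le k),\qquad \mathcal L_N=\tfrac\mu2\|y\|^2-\nu\langle x,y\rangle. \tag{4}$$

**Proposition 1.** *The game (4) has the following properties.*

1. *Its operator is monotone, $(4\nu^2/\mu)$-Lipschitz and bounded in norm by $3\nu$.*
2. *If $\theta=0$ and $\|y\|\ge\frac12$, then $F(\theta,x,y)=(0,\ \mu x+\nu y,\ \mu y-\nu x)$, whatever the sign $\tau$.*
3. *If $\tau\sum_i\theta_i\le0$, then $\operatorname{Nash}_k(\theta,x,y)\ge\Psi_k(\mu,\nu)/32$ for all $x$ and $y$.*

The point of the construction is that curvature $\mu$ in $y$ suffices to switch on a cost of much larger range, $\mu\log(\nu/\mu)$, without losing monotonicity. Two facts make this possible. The function $f=-\log(1+u)$ satisfies $f''=(f')^2$, and $U$ does not enter the cost of player $N$.

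### 4.2 Arbitrary step-sizes and output rules

A *trajectory method* runs (1) for $T$ iterations, with each $\eta_t$ an arbitrary function of the oracle answers seen so far. It then returns a point $\hat\omega\in\Omega$ that is an arbitrary function of all the answers. Both choices may be randomized.

- In the smooth setting we allow all four variants of (1), with $0\le\eta_t\le1/L$. This range contains the step-sizes of Thms. 3–5 of Gidel et al. (2019).
- In the bounded setting we allow the AvgSGD updates with any step-sizes.

Uniform averages, exponential moving averages, data-dependent weights and last iterates are all covered.

**Theorem 2.** *In either setting, let $N\ge2$, $1\le n\le N$ and $\varepsilon_T\le G_T$. There are two $N$-player monotone games in that setting, with a common $\Omega$ and a common starting point, such that every trajectory method satisfies*
$$\mathbb E\operatorname{Nash}_n(\hat\omega)\ge10^{-5}\,\Psi_n(\varepsilon_T,G_T)$$
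*on at least one of them.*

Prop. 1 and Thm. 2 are proved in §C. Together with Thm. 1, this shows that the worst-case error of averaging is $\Theta(\Psi_n(\varepsilon_T,G_T))$, uniformly in all parameters.

As usual for worst-case bounds, the games depend on $T$. For two players and exact gradients, their strategy sets have dimensions 3 and 2. In the bounded setting the oracle is exact, and with $\sqrt T$ players the total gain remains of order $MR$, which is the trivial bound.

## 5 Combining averages across scales

To escape Thm. 2, a method should evaluate the operator near the average. Alg. 1 does this by adding to the operator a copy of itself, contracted toward the last average, and solving the new VIP with the same base method.

> **Algorithm 1: NestedAvg**
>
> **Input:** $T=4^J$ and a base method. Set $F_0=F$ and $\beta=1/16$.
>
> **For** $j=0,\dots,J$:
> 1. Run the base method on $F_j$ with horizon $T/4^j$. Let $c_j$ be its uniform average.
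> 2. Set $z_j(\omega)=(1-\beta)c_j+\beta\omega$ and $F_{j+1}=\frac12(F_j+F_j\circ z_j)$.
>
> **Return** $\hat\omega=(1-\beta)\sum_{j<J}\beta^jc_j+\beta^Jc_J$.

An estimate of $F_j$ is an average of $2^j$ oracle answers for $F$, all at points of $\Omega$. The total number of calls is therefore at most $\sum_j2\cdot2^j\,T/4^j\le4T$.

**Theorem 3.** *In either setting and for any number of players, Alg. 1 satisfies*
$$\mathbb E\operatorname{Nash}_1(\hat\omega)\le\mathbb E\max_{v\in\Omega}\int_0^1h_{\hat\omega,v}(s)\,ds\le300\,\varepsilon_T .$$

Here is the intuition behind the proof in §D. By (2), one certificate bounds the slope by $a/s-\gamma$, where $a$ is its value at its mean and $\gamma$ depends on the direction. Suppose that a second certificate has the same mean, has $a\approx0$, and has the opposite $\gamma$. The slope is then roughly at most $\min\{a/s-\gamma,\ \gamma\}$. The integral of this minimum is at most $a$, however large $\gamma$ is. Alg. 1 produces a geometric sequence of such certificates, all with mean $\hat\omega$.

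The rate $\varepsilon_T$ is optimal. The terms $\sigma R/\sqrt T$ and $MR/\sqrt T$ are necessary already for convex minimization (Nemirovski and Yudin, 1983). The term $LR^2/T$ is necessary for deterministic first-order methods on high-dimensional bilinear zero-sum games (Ouyang and Xu, 2021).

## 6 Related work

The updates (1) go back to Bruck (1977), Korpelevich (1976) and Popov (1980). Lemma 1 is due in substance to Nemirovski et al. (2009), Juditsky et al. (2011) and Gidel et al. (2019).

Averaging is known to control the Nash error without loss when each cost is also *concave in the other players' strategies* and the sum of the costs is convex (Even-Dar et al., 2009; Nemirovski et al., 2010; Jelassi et al., 2020). These are the closest results to ours. Thm. 2 shows that their assumption cannot be weakened to monotonicity, and Thm. 1 shows what remains when it is.

With exact gradients, the last extragradient iterate has gap $\Theta(1/\sqrt T)$, which is slower than averaging in zero-sum games (Golowich et al., 2020; Cai et al., 2022). By Thm. 2, this advantage of averaging disappears for the total gain of $\sqrt T$ players. Anchored methods attain $O(1/T)$ for the total gain (Cai and Zheng, 2023), so Thm. 3 gives no new rate in the smooth noiseless case.

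With noise, the best earlier bounds for general monotone games that we know come from making the residual small. Recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024; Lee and Kim, 2026) gives a noise term $\sigma R\log^{3/2}T/\sqrt T$, which also bounds the total gain. Without constraints, the factor $\log^{3/2}T$ has been reduced to $\log T$ (Yoon and Loizou, 2026; Tyurin et al., 2026). Lee and Kim (2026) also have a bound without logarithms, but it requires repeated queries to Lipschitz samples and replaces $LR^2/T$ by $LR^2/\sqrt T$. The rate $\varepsilon_T/R$ is provably unattainable for the residual (Foster et al., 2019; Lee and Kim, 2026, Thm. 5.1), so Thm. 3 cannot be obtained by that route.

Some of our tools have older sources. The function $-\log$ is a classical example separating the enlargement of a subdifferential from the $\varepsilon$-subdifferential (Burachik et al., 1997). Mixing certificates is a form of the transportation formula of Burachik et al. (1999). Evaluating gradients at points contracted toward an average is familiar from accelerated methods and from Cutkosky (2019), and a geometric sequence of stages is used in recursive regularization.

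## 7 Conclusion

The two cases in the error of Gidel et al. (2019) cannot be merged at the same rate. Outside zero-sum games, averaging loses exactly a logarithm in each player's gain, and up to a polynomial factor in the total gain. Nesting the same methods restores the optimal rate for each player. Our lower bound does not cover Adam-type preconditioning or extrapolation steps longer than $1/L$, and we make no claim about non-monotone games.

## A Proof of Lemma 1

If $\omega^+=P_\Omega[\omega-\eta d]$ and $v\in\Omega$, then
$$\|\omega^+-v\|^2\le\|\omega-v\|^2-2\eta\langle d,\omega^+-v\rangle-\|\omega^+-\omega\|^2 .$$
Apply this to $\omega_{t+1}$ with test point $v$, and to $\omega'_t$ with test point $\omega_{t+1}$. Adding the two and using Young's inequality gives
$$2\eta\langle d_t,\omega_t'-v\rangle\le\|\omega_t-v\|^2-\|\omega_{t+1}-v\|^2+\eta^2\|d_t-\tilde d_t\|^2-\|\omega_t'-\omega_t\|^2 .$$
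The errors $\Delta_t=F(\omega'_t)-d_t$ are martingale differences. Writing $\omega'_t-v=(\omega_t'-\omega_0)+(\omega_0-v)$, we get
$$\mathbb E\max_{v\in\Omega}\frac1T\sum_t\langle\Delta_t,\omega'_t-v\rangle\le R\,\mathbb E\Big\|\frac1T\sum_t\Delta_t\Big\|\le\frac{\sigma R}{\sqrt T},$$
where $\sigma=M$ in the bounded setting. With $V_t=\mathbb E\|d_t-\tilde d_t\|^2$ and $X_t=\mathbb E\|\omega'_t-\omega_t\|^2$, it follows that
$$\mathbb E\max_\Omega\Phi^F_\pi\le\frac{R^2}{2\eta T}+\frac{\sigma R}{\sqrt T}+\frac1{2\eta T}\sum_t(\eta^2V_t-X_t). \tag{5}$$

For AvgSGD we have $V_t\le M^2$, so (5) is at most $2\varepsilon_T$.

For AvgExtraSGD we have $V_t\le6\sigma^2+3L^2X_t$. For AvgPastExtraSGD, nonexpansiveness gives $\|\omega_t-\omega'_{t-1}\|\le\eta\|d_{t-1}-\tilde d_{t-1}\|$ for $t\ge1$. In both cases, with $V_{-1}=0$,
$$V_t\le6\sigma^2+6L^2X_t+6L^2\eta^2V_{t-1}.$$
Since $\eta L\le\frac14$, summing gives $\sum_tV_t\le12\sigma^2T+12L^2\sum_tX_t$. The last term of (5) is then at most $6\eta\sigma^2$. With our choice of $\eta$, (5) is at most $(2+1+\frac32)\varepsilon_T$. ∎

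## B Proof of Theorem 1

Let $\varepsilon=\operatorname{Err}(\omega)$ and $g_i=\max_{v_i\in\Omega_i}\langle\nabla_{\omega_i}\mathcal L_i(\omega),\omega_i-v_i\rangle\ge0$, so that $\sum_ig_i=\operatorname{Gap}(\omega)$.

Let $v$ differ from $\omega$ only in block $i$, and write $h=h_{\omega,v}$. Monotonicity gives $h(s)\le h(0)\le g_i$. Testing $\operatorname{Err}(\omega)$ at $\omega+s(v-\omega)$ gives $sh(s)\le\varepsilon$. If $\varepsilon=0$, all gains vanish by (3). Otherwise,
$$\delta_i(\omega)\le\int_0^1\min\Big\{g_i,\frac\varepsilon s\Big\}ds\le\int_0^1\frac{2g_i\varepsilon}{sg_i+\varepsilon}\,ds=2\varepsilon\log\Big(1+\frac{g_i}\varepsilon\Big).$$
Summing over any $n$ players and using concavity of the logarithm proves the first claim.

By Lemma 1 and (2), $\mathbb E\operatorname{Err}(\bar\omega_T)\le5\varepsilon_T$. In the bounded setting, $\operatorname{Gap}\le MR=G_T$. In the smooth setting, $h_{\omega,v}(0)\le h_{\omega,v}(s)+sLR^2$ for all $v\in\Omega$, so
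$$\operatorname{Gap}(\omega)\le\frac{\operatorname{Err}(\omega)}s+sLR^2\qquad\forall s\in(0,1]. \tag{6}$$
Optimizing over $s$ gives $\operatorname{Gap}\le2\sqrt{LR^2\operatorname{Err}}+2\operatorname{Err}$. Hence $\mathbb E\operatorname{Gap}(\bar\omega_T)\le2\sqrt5\,G_T+10\varepsilon_T\le15G_T$. By Jensen's inequality,
$$\mathbb E\operatorname{Nash}_n(\bar\omega_T)\le2\Psi_n(5\varepsilon_T,15G_T)\le30\Psi_n(\varepsilon_T,G_T).\qquad∎$$

## C Proof of the lower bound

### C.1 Proof of Proposition 1

With $\mathbf 1$ the all-ones vector, the operator is
$$F(\theta,x,y)=\Big(-\tau\nu\,w(u,y)\frac{\mathbf 1}{\sqrt k},\ \ \mu x+\nu y,\ \ \mu y-\nu x\Big).$$

**Part 1.** The function $w$ takes values in $[0,1]$ and is 1-Lipschitz in each of $u$ and $y$. The linear part of $F$ has operator norm $\sqrt{\mu^2+\nu^2}\le\sqrt2\,\nu$. Hence $\|F\|^2\le5\nu^2$, and the Lipschitz constant is at most $\nu(\nu/\mu+1)+\sqrt2\,\nu\le4\nu^2/\mu$.

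For monotonicity, parametrize a segment of $\Omega$ at constant velocity and denote derivatives by dots. Since $F$ is Lipschitz, it suffices to show that almost everywhere
$$\langle\dot F,\dot\omega\rangle=\mu\big(-\dot w\dot u+\|\dot x\|^2+\|\dot y\|^2\big)\ge0 .$$
This is clear if $\dot u=0$. Otherwise $u\ne0$ almost everywhere, and we use $|\dot b|\le\|\dot y\|$.

Where $u>0$ we have $w=b^2/(1+u)$, so
$$-\dot w\dot u=\Big(\frac{b\dot u}{1+u}\Big)^2-2\dot b\,\frac{b\dot u}{1+u}\ge-\dot b^2\ge-\|\dot y\|^2 .$$
Where $u<0$ we have $w=\min\{1,b^2-u\}$. Almost everywhere, either $\dot w=0$ or
$$-\dot w\dot u=\dot u^2-2b\dot b\dot u\ge-b^2\dot b^2\ge-\|\dot y\|^2 .$$

**Part 2.** Here $u=0$ and $b(y)=0$, so $w=0$.

**Part 3.** Suppose first that $\|y\|>\frac14$. Player 1 can replace $x$ by $-y$, and player $N$ can replace $y$ by $0$. The two cost reductions add up to $\frac\mu2\|x\|^2+\nu\|y\|^2\ge\nu/16$. So one of these players gains at least $\nu/32\ge\Psi_k(\mu,\nu)/32$.

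Suppose now that $\|y\|\le\frac14$. Then $w(p,y)\ge\frac1{16(1+p_+)}$ for all $p$. Player $i\le k$ can move $\theta_i$ to $\tau/\sqrt k$. This raises $u$ by $\nu\rho_i/\mu$, where
$$\rho_i=\frac1k-\frac{\tau\theta_i}{\sqrt k}\in\Big[0,\frac2k\Big],\qquad\sum_i\rho_i\ge1 .$$
Since $u\le0$ and the lower bound on $w$ is nonincreasing in $p$,
$$\delta_i\ge\frac\mu{16}\log\Big(1+\frac{\nu\rho_i}\mu\Big)\ge\frac\mu{16}\cdot\frac{k\rho_i}2\log\Big(1+\frac{2\nu}{k\mu}\Big),$$
where the second step is concavity. Summing over $i\le k$ gives the claim. ∎

### C.2 Proof of Theorem 2

Replacing $\Omega$ by $r\Omega$ and $\mathcal L_i$ by $r\mathcal L_i(\cdot/r)$ multiplies $R$, $1/L$, $\varepsilon_T$, $G_T$, the step-sizes and the gains by $r$. It leaves $\sigma$ and $M$ unchanged. We may therefore assume $R^2=12$.

Take the two games (4) with $\tau=\pm1$ and
$$k=\min\{n,N-1\}\ge\frac n2,\qquad\mu=\frac{\varepsilon_T}{240},\qquad\nu=\frac{G_T}{240}.$$
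Let $\mathbf e_0,\dots,\mathbf e_D$ be the standard basis of $\mathbb C^{D+1}$, and start at $(\theta,x,y)=(0,\mathrm i\mathbf e_0,\mathbf e_0)$.

We run the method on the linear operator of Prop. 1(2). We will show that, with probability at least $\frac12$, all its queries have $\theta=0$ and $\|y\|\ge\frac12$.

Put $\lambda=\mu-\mathrm i\nu$. The linear operator maps $(0,\mathrm iy,y)$ to $(0,\mathrm i\lambda y,\lambda y)$. The projection also preserves the form $(0,\mathrm iy,y)$, and so will the noise. It is thus enough to follow the $y$-components $y_t$, $y_t'$, and we let $d_t,\tilde d_t$ denote $y$-components as well.

**Bounded setting.** Take $D=0$ and an exact oracle, which is admissible because $3\nu\le M$. For every real $\eta$,
$$|1-\eta\lambda|^2\ge\frac{\nu^2}{\mu^2+\nu^2}=\Big(1+\frac1T\Big)^{-1}.$$
Since $\|y_{t+1}\|=\min\{1,|1-\eta_t\lambda|\,\|y_t\|\}$, we get $\|y_t\|^2\ge1/e>\frac14$ for all $t\le T$.

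**Smooth setting.** Here $\nu^2=L\mu/20$, so both games are $L$-Lipschitz. From $\mu\le\nu$ we get $\mu\le L/20$ and
$$|\lambda|^2\le\frac{L\mu}{10}\le\frac{L^2}{200}. \tag{7}$$
Let $\varsigma=\sigma/\sqrt2$. The oracle adds the noise $(0,\mathrm i\varsigma\xi,\varsigma\xi)$, where $\xi$ is uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_D\}$ and $D=4T^2$. This noise has mean zero and squared norm $\sigma^2$. If $\sigma=0$, take $D=0$ and drop all noise terms below.

At most $2T$ samples are drawn. With probability at least $\frac12$ they lie on distinct coordinates, and we work on this event.

*The iterates.* Write $\eta=\eta_t$. The point $y_t$ lies in the complex span of $\mathbf e_0$ and the samples drawn before iteration $t$, so $\langle y_t,\xi_t\rangle=0$. As $d_t=\lambda y'_t+\varsigma\xi_t$,
$$\|y_t-\eta d_t\|^2=\|y_t\|^2-2\eta\langle y_t,\lambda y'_t\rangle+\eta^2\|d_t\|^2 .$$
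We have $\langle y_t,\lambda y_t\rangle=\mu\|y_t\|^2\le\mu$ and $\|y'_t-y_t\|\le\eta(|\lambda|+\varsigma)$. Therefore
$$\langle y_t,\lambda y_t'\rangle\le\mu+\eta|\lambda|(|\lambda|+\varsigma).$$
Also $\|d_t\|^2\ge\varsigma^2-2\varsigma|\lambda|$. Using $4|\lambda|\varsigma\le8|\lambda|^2+\varsigma^2/2$, and then (7) with $\eta\le1/L$, we obtain
$$\|y_t\|^2-\|y_t-\eta d_t\|^2\le2\eta\mu+10\eta^2|\lambda|^2-\frac{\eta^2\varsigma^2}2\le3\eta\mu-\frac{\eta^2\sigma^2}4\le\min\Big\{\frac{3\mu}L,\frac{9\mu^2}{\sigma^2}\Big\}.$$
Our choice of $\mu$ satisfies $\mu\le\max\{\frac L{10T},\frac\sigma{30\sqrt T}\}$, so this minimum is at most $\frac1{2T}$. Since $\|y_{t+1}\|=\min\{1,\|y_t-\eta d_t\|\}$, we conclude that $\|y_t\|^2\ge\frac12$ for all $t\le T$.

*The extrapolated points.* For AvgSGD, $y'_t=y_t$. For the other variants, $\tilde d_t=\lambda\tilde y+\varsigma\tilde\xi$ with $\|\tilde y\|\le1$, and we claim that $\langle y_t,\tilde\xi\rangle\le0$.

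For AvgExtraSGD and ReExtraSGD, and for AvgPastExtraSGD at $t=0$, this inner product is zero. For AvgPastExtraSGD at $t\ge1$, we have $\tilde\xi=\xi_{t-1}$, and $y_t$ is a positive multiple of
$$y_{t-1}-\eta_{t-1}\lambda y'_{t-1}-\eta_{t-1}\varsigma\xi_{t-1}.$$
The first two terms are orthogonal to $\xi_{t-1}$, which proves the claim. By (7),
$$\|y_t-\eta\tilde d_t\|\ge\|y_t-\eta\varsigma\tilde\xi\|-\eta|\lambda|\ge\|y_t\|-\tfrac1{10}>\tfrac12 ,$$
so $\|y'_t\|>\frac12$.

**Conclusion in both settings.** Use the same samples and the same internal randomness for the linear operator and for the two games. On an event of probability at least $\frac12$, Prop. 1(2) and induction over the queries show that the three runs coincide. In particular, they return the same point $\hat\omega$.

This point satisfies $\tau\sum_i\hat\theta_i\le0$ for at least one sign. By Prop. 1(3), the expectations of $\operatorname{Nash}_k(\hat\omega)$ in the two games add up to at least $\Psi_k(\mu,\nu)/64$. In one of the games, therefore,
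$$\mathbb E\operatorname{Nash}_n(\hat\omega)\ge\frac{\Psi_k(\mu,\nu)}{128}\ge\frac{\Psi_n(\varepsilon_T,G_T)}{128\cdot240\cdot2}\ge10^{-5}\,\Psi_n(\varepsilon_T,G_T).\qquad∎$$

## D Proof of Theorem 3

Each $z_j$ is a homothety of ratio $\beta\in(0,1)$ that maps $\Omega$ into itself. Hence every $F_j$ is monotone. By convexity, $F_j$ and its oracle satisfy the assumptions of the setting with the same constants as $F$.

Let $\pi_j$ be the empirical distribution of run $j$, which has mean $c_j$. Put
$$r_j=\max_\Omega\Phi^{F_j}_{\pi_j}\ge0,\qquad q_j=2\sum_{l=j}^J8^{\,j-l}r_l .$$
Then $q_j=2r_j+2\beta q_{j+1}$ for $j<J$. Lemma 1, applied conditionally on the earlier runs, gives $\mathbb E\,r_j\le5\cdot4^j\varepsilon_T$. Therefore
$$\mathbb E\,q_j\le20\cdot4^j\varepsilon_T. \tag{8}$$
Define $m_J=c_J$ and $m_j=z_j(m_{j+1})$, so that $m_0=\hat\omega$. The next two lemmas hold for every realization of the samples.

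**Lemma 2.** *For each $0\le j\le J$ there are certificates $\pi_{j,l}$, $j\le l\le J$, all with mean $m_j$, and weights $\alpha_{j,l}\ge\frac{16}{17}\,17^{\,j-l}$ summing to one, such that*
$$\text{(a)}\ \ \sum_l\alpha_{j,l}\,\Phi^{F_j}_{\pi_{j,l}}\le q_j\ \text{ on }\Omega,\qquad\qquad\text{(b)}\ \ \Phi^{F_j}_{\pi_{j,l}}(m_j)\le8^{\,j-l}q_l .$$

*Proof.* We use downward induction on $j$. For $j=J$, take $\pi_{J,J}=\pi_J$ with weight one.

Let $j<J$, and abbreviate $z=z_j$, $c=c_j$ and $\alpha_l=\alpha_{j+1,l}$. For $l>j$ put
$$A_l=\Phi^{F_j}_{\pi_{j+1,l}},\qquad B_l=\Phi^{F_j\circ z}_{\pi_{j+1,l}},\qquad\text{so that}\qquad A_l+B_l=2\,\Phi^{F_{j+1}}_{\pi_{j+1,l}} .$$
For $l>j$, let $\pi_{j,l}$ be the image of $\pi_{j+1,l}$ under $z$. Let
$$\pi_{j,j}=(1-\beta)\pi_j+\beta\sum_{l>j}\alpha_l\,\pi_{j+1,l}.$$
All these distributions have mean $z(m_{j+1})=m_j$. Write $\Phi_l=\Phi^{F_j}_{\pi_{j,l}}$.

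Fix $l>j$. Since $z(\omega)-m_j=\beta(\omega-m_{j+1})$, and $A_l(m_{j+1})\ge0$ by (2),
$$\Phi_l(m_j)=\beta B_l(m_{j+1})\le2\beta\,\Phi^{F_{j+1}}_{\pi_{j+1,l}}(m_{j+1})\le8^{\,j-l}q_l .$$
This proves (b) for $l>j$.

Next, the identity $z(\omega)-v=(\omega-v)-(1-\beta)(\omega-c)$ gives
$$\Phi_l(v)=B_l(v)-(1-\beta)B_l(c).$$
Applying (2) to $\pi_j$ at the points $z(\omega)\in\Omega$ gives
$$-\beta B_l(c)=\mathbb E_{\omega\sim\pi_{j+1,l}}\langle F_j(z(\omega)),\,c-z(\omega)\rangle\le r_j .$$
Thus $\beta\Phi_l\le\beta B_l+r_j$. By the definition of $\pi_{j,j}$, we also have $\Phi_j\le r_j+\beta\sum_{l>j}\alpha_lA_l$ on $\Omega$. Adding these and using (a) at level $j+1$, we get on $\Omega$
$$\Phi_j+\beta\sum_{l>j}\alpha_l\Phi_l\le2r_j+\beta\sum_{l>j}\alpha_l(A_l+B_l)\le2r_j+2\beta q_{j+1}=q_j. \tag{9}$$
At $m_j$, every term on the left is nonnegative by (2). This proves (b) for $l=j$. Dividing (9) by $1+\beta$ proves (a), with $\alpha_{j,j}=\frac{16}{17}$ and $\alpha_{j,l}=\alpha_l/17$ for $l>j$. ∎

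**Lemma 3.** *For every $v\in\Omega$,*
$$\int_0^1h_{\hat\omega,v}(s)\,ds\le5q_0+4\sum_{l=0}^J8^{-l}q_l+\frac{\operatorname{Gap}(\hat\omega)}T .$$

*Proof.* Use Lemma 2 with $j=0$. Write $\Phi_l=\Phi^F_{\pi_{0,l}}$, $\alpha_l=\alpha_{0,l}$, $q=q_0$ and $h=h_{\hat\omega,v}$, and set
$$a_l=\Phi_l(\hat\omega),\qquad\gamma_l=\Phi_l(v)-a_l .$$
Then $0\le a_l\le8^{-l}q_l\le q$ and $\sum_l\alpha_l\gamma_l\le q$. Since $\Phi_l$ is affine, (2) at the point $\hat\omega+s(v-\hat\omega)$ gives
$$h(s)\le\frac{a_l}s+\gamma_l\qquad\text{for all }l\text{ and all }s\in(0,1]. \tag{10}$$
Let $\gamma=\min_l\gamma_l$, so that $\gamma\le q$. If $q=0$, then $h\le0$ on $(0,1]$ and we are done.

Otherwise put $\Gamma=2q-\gamma\ge q$. From $\alpha_l(\gamma_l-\gamma)\le q-\gamma$ we get
$$\gamma_l\le q+\frac{q-\gamma}{\alpha_l}\le\frac\Gamma{\alpha_l}\le\frac{17}{16}\,17^l\,\Gamma .$$
Let $s_l=34^{-l}q/\Gamma\le1$, and split $[0,1]$ into three ranges.

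- On $[s_0,1]$, use (10) with an index attaining $\gamma$. It gives $h\le q/s_0+\gamma=2q$.
- On $[s_{l+1},s_l]$ with $0\le l\le J$, use (10) with index $l$. The integral is at most
$$a_l\log34+\tfrac{17}{16}\,17^l\,\Gamma s_l\le4\cdot8^{-l}q_l+\tfrac{17}{16}\,2^{-l}q .$$
- On $[0,s_{J+1}]$, monotonicity gives $h\le h(0)\le\operatorname{Gap}(\hat\omega)$. The length of this interval is at most $4^{-J}=1/T$.

Adding the contributions proves the lemma, since $2+\frac{17}8\le5$. ∎

**Proof of Theorem 3.** The first inequality follows from (3).

By Lemma 2(a) and (2), $\operatorname{Err}(\hat\omega)\le q_0$. In the smooth setting, (6) with $s=1$ and (8) then give
$$\frac{\mathbb E\operatorname{Gap}(\hat\omega)}T\le\frac{20\varepsilon_T+LR^2}T\le21\varepsilon_T .$$
In the bounded setting, $\operatorname{Gap}(\hat\omega)/T\le MR/T\le\varepsilon_T$.

The bound of Lemma 3 does not depend on $v$. Taking its expectation and using (8),
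$$\mathbb E\max_{v\in\Omega}\int_0^1h_{\hat\omega,v}(s)\,ds\le\Big(100+80\sum_{l\ge0}2^{-l}+21\Big)\varepsilon_T\le300\,\varepsilon_T .\qquad∎$$
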